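# Test-then-Punish Revisited: A Counting Approach to the Folk Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of the Folk Theorem of Capitaine, Scheid, Boursier, Durmus and Jordan, in which players enforce a mixed action profile by sequential testing. Most of the original proof bounds the time a plug-in e-process takes to detect a deviation. We replace that analysis by a count of the rearrangements of a word and the Cauchy–Schwarz inequality. The strategies and tests are unchanged. The detection bound becomes explicit and sharper, and it no longer requires the cooperative profile to have full support. The same count shows that the anytime strategy resists all deviations, not only stationary ones. We also derive the batch version of the theorem in a few lines.

## 1 Introduction

A threat of punishment supports cooperation only if cheating can be recognized. When the agreement prescribes mixed actions and only their realizations are seen, recognition is a statistical problem. Capitaine et al. (2026), henceforth CSBDJ, study *test-then-punish* strategies. Players cooperate until a test raises an alarm, and then revert forever to a stage Nash equilibrium.

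Their main result, the anytime Folk Theorem, has two halves. The first reduces equilibrium to conditions on Type I and Type II errors (their Theorem 2). The second shows that a plug-in e-process meets these conditions (their Theorem 3 and Corollaries 1 and 2).

The difficulty lies in the second half, where CSBDJ follow the plug-in estimator round by round. They use a martingale moment inequality (Pinelis, 1994), a deviation bound for estimation in relative entropy (Mourtada, 2026), a weighted union bound over time, and a separate treatment of actions outside the cooperative support. This raises a question: *does the Folk Theorem need any estimation theory?*

It does not. The product of the plug-in predictions depends only on how often each action was played, and it can be compared with every i.i.d. law on every path. The accuracy of the individual predictions never enters. Table 1 compares the two analyses.

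| | Mean detection time, for fixed numbers of players and actions | Deviations covered |
|---|---|---|
| CSBDJ | $O\big(\varepsilon^{-2}\log\frac1\gamma+\varepsilon^{-5}(1+\log\frac1{w_{\min}})\big)$ | stationary |
| This paper | $O\big(\varepsilon^{-2}\log\frac{2}{\gamma\varepsilon}\big)$ | all |

*Table 1: Guarantees for the same anytime strategy. Here $\gamma$ is the level, $\varepsilon$ is the size of a stationary deviation, and $w_{\min}$ is the least probability in the cooperative profile.*

Our contributions are as follows.

1. **A short proof of the anytime theorem.** We prove both halves from scratch, using no concentration inequality (Theorems 1 and 2).
2. **Arbitrary deviations.** The same count gives a Folk Theorem without any bound on detection time, and hence without stationarity (Theorem 3).
3. **The batch theorem.** The payoff bound behind Theorem 1 also gives Theorem 4 of CSBDJ, with a smaller error and no coupling argument (Theorem 4).

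### Related work

Nash reversion goes back to Friedman (1971). Radner (1981) obtained approximate equilibria by punishing once cumulative performance crosses a boundary, and Radner (1985) studied periodic reviews. Theorems 3 and 4 rest on these ideas. The split into small and large deviations in Theorem 1, and its use of Jensen's inequality, are taken from CSBDJ. We only shorten that half.

Our statistical ingredients are classical. Lemma 2 is the pointwise regret bound for Laplace's rule (Cesa-Bianchi and Lugosi, 2006, Chapter 9). The Type I argument is that of Ville (1939). The square-root step is the Bhattacharyya bound, with its usual comparison to total variation (Kailath, 1967). The e-process is the uniform-prior case of the test of Lindon and Malek (2020).

The closest analysis is by Fields, Javidi and Shekhar (2025). They use pointwise regret to compare a plug-in test with an oracle likelihood ratio, and then bound the mean stopping time by Wald's identity and an overshoot estimate. Thus neither the use of regret nor the order of our mean bound is new. Taking a square root at a fixed time avoids the overshoot and gives the uniform tail bound that CSBDJ require. For asymptotically optimal stopping times see Agrawal, Ram and Ramdas (2025) and Shekhar (2025), and for Type II errors under a simple alternative see Forré (2026). Linear bets on payoff differences, as in our proof of Theorem 3, are used to monitor games by Gauthier, Bach and Jordan (2026).

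### Organization

Section 2 sets up the game. Section 3 treats anytime testing and Section 4 treats batch testing. The proofs are in the appendices. The main theorem needs only Appendices A and B.1.

## 2 Setting and the Payoff Bound

**Notations.** For distributions $\pi,w$ on a finite set, $\mathrm{TV}(\pi,w)=\frac12\|\pi-w\|_1$. For a word $x=(x_0,\dots,x_{n-1})$ we write $\pi(x)=\prod_{t<n}\pi(x_t)$. Logarithms are natural, and $\beta^\infty=0$.

### 2.1 Framework

There are $N$ players. Player $i$ has a set $\mathcal A^i$ of $K$ actions and a utility $u^i$ with values in $[0,1]$ and maximum $\bar u^i$. The history $h_t=(A_0,\dots,A_{t-1})$ lists the past pure action profiles. A strategy $s^i\in\mathcal S^i$ maps histories to mixed actions, and players randomize independently. For a discount factor $\beta\in(0,1)$, set
$$U^i(\mathbf s;h_t)=(1-\beta)\sum_{\ell\ge t}\beta^{\ell-t}\,\mathbb E^{\mathbf s}[u^i(A_\ell)\mid h_t],\qquad U^i(\mathbf s)=U^i(\mathbf s;h_0).$$

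**Definition 1.** Let $\mathfrak S=\prod_i\mathfrak S^i\subseteq\mathcal S=\prod_i\mathcal S^i$. A profile is an *$(\varepsilon,\mathfrak S)$-NE* if no player $i$ gains more than $\varepsilon$ by switching to a strategy in $\mathfrak S^i$.

**Definition 2.** A profile is an *$(\varepsilon,q)$-HP-SPNE* if, for each $t$, there is a set of histories $h_t$, of probability at least $1-q$ under the profile, after which no player can raise their continuation payoff by more than $\varepsilon$.

As in CSBDJ, fix a stage Nash equilibrium $\mathbf b$ and a profile of mixed actions $\mathbf w$ that yields the target payoff $\mathbf v$. Assume throughout that
$$v^i=u^i(\mathbf w)\ \ge\ \underline u^i=u^i(\mathbf b)\qquad\text{for all }i.$$
An *alarm time* is a time $\tau\in\mathbb N\cup\{\infty\}$ such that $h_t$ determines whether $\tau\le t$. The first rejection by a family of sequential tests is an alarm time. The test-then-punish profile $\mathbf s_{\mathbf v}$ plays $\mathbf w$ in rounds $t<\tau$ and $\mathbf b$ in rounds $t\ge\tau$. This is the timing of equation (5) of CSBDJ.

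### 2.2 Payoffs under an alarm

Define the gain $g^i(a)=u^i(a,w^{-i})-v^i$. It has mean zero under $w^i$ and takes values in $[-v^i,1-v^i]$.

**Lemma 1.** *Let $h_t$ be a history at which $\tau\ge t$. For any $\mathbf s=(s^i,s^{-i}_{\mathbf v})$,*
$$U^i(\mathbf s;h_t)\le v^i+\mathbb E^{\mathbf s}\Big[(1-\beta)\sum_{t\le\ell<\tau}\beta^{\ell-t}g^i(A^i_\ell)-(v^i-\underline u^i)\beta^{\tau-t}\,\Big|\,h_t\Big].\tag{1}$$
*Moreover,*
$$U^i(\mathbf s_{\mathbf v};h_t)=v^i-(v^i-\underline u^i)\,\mathbb E^{\mathbf s_{\mathbf v}}[\beta^{\tau-t}\mid h_t].\tag{2}$$

## 3 The Folk Theorem via Anytime Testing

Fix $\varepsilon>0$, $\gamma\in(0,1)$ and $\mathfrak S$. Call $s^i$ *close* if $\mathrm{TV}(s^i(h),w^i)\le\varepsilon$ at every history $h$.

**Condition 1.** $\mathbb P^{\mathbf s_{\mathbf v}}(\tau<\infty)\le\gamma$.

**Condition 2.** There is $T<\infty$ such that $\mathbb E^{(s^i,s_{\mathbf v}^{-i})}[\tau]\le T$ for every $i$ and every $s^i\in\mathfrak S^i$ that is not close.

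These follow from Conditions 1 and 2 of CSBDJ, by a union bound and by summing tails, with $T$ equal to their $\tau^{(\varepsilon)}$. As in their proof, their second condition is read as covering a deviator whose opponents comply.

**Theorem 1.** *Assume Conditions 1 and 2, and that*
$$\beta^T(\bar u^i-\underline u^i)\ge\bar u^i-v^i-\varepsilon\qquad\text{for all }i.\tag{3}$$
*Then (i) $(1-\gamma)v^i\le U^i(\mathbf s_{\mathbf v})\le v^i$ for all $i$, and (ii) $\mathbf s_{\mathbf v}$ is an $(\varepsilon+\gamma,\mathfrak S)$-NE.*

This contains Theorem 2 of CSBDJ, whose patience condition has the larger quantity $\bar u^i-(1-\gamma)v^i$ on the right of (3).

### 3.1 Detection via counting

We now verify the two conditions for the test of CSBDJ. For a word $x\in(\mathcal A^i)^n$, let
$$Q(x)=\prod_{t<n}\frac{1+\#\{\ell<t:x_\ell=x_t\}}{t+K}.$$
Given the preceding letters, each factor sums to one over $x_t$. So $Q$ is the law of a random sequence. With $X^i_n=(A^i_0,\dots,A^i_{n-1})$, the e-process and its alarm are
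$$E^i_n=\frac{Q(X^i_n)}{w^i(X^i_n)},\qquad \tau=\inf\Big\{n:\max_iE^i_n\ge N/\gamma\Big\},\tag{4}$$
where $E^i_n=\infty$ if the denominator vanishes. We index by the number of observations, so that $E^i_n$ is a function of $h_n$. CSBDJ call it $E^i_{n-1}$.

**Lemma 2.** *Let $B_n=\binom{n+K-1}{K-1}$. Every distribution $\pi$ on $\mathcal A^i$ and every word $x$ of length $n$ satisfy $\pi(x)\le B_nQ(x)$. In particular,*
$$Q(x)<\frac N\gamma\,w^i(x)\quad\Longrightarrow\quad\pi(x)\le\frac{NB_n}{\gamma}\,w^i(x).\tag{5}$$

So a word that passes the test is at most polynomially more likely under any $\pi$ than under $w^i$. For $r>0$, the binomial theorem gives $B_nr^{K-1}\le(1+r)^{n+K-1}$, and therefore
$$\frac{NB_n}\gamma\le e^{\Lambda(r)+rn},\qquad\text{where }\ \Lambda(r)=\log\frac N\gamma+(K-1)\log\Big(1+\frac1r\Big).\tag{6}$$

**Theorem 2.** *The alarm (4) satisfies Condition 1. Suppose that some player $i$ plays the same mixed action $\pi$ in every round, with $\mathrm{TV}(\pi,w^i)\ge\varepsilon$. Then, whatever the others do,*
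$$\mathbb P(\tau>n)^2\le\frac{NB_n}\gamma\,(1-\varepsilon^2)^n\quad(n\ge0),\qquad\mathbb E[\tau]\le T_\varepsilon:=\frac{2\Lambda(\varepsilon^2/2)+5}{\varepsilon^2}.\tag{7}$$

Thus Condition 2 holds with $T=T_\varepsilon$ for the class $\tilde{\mathfrak S}$ of stationary strategies. Theorem 1 now gives the explicit Folk Theorem.

**Corollary 1.** *Use the alarm (4) with $\gamma=\varepsilon\in(0,1)$, and assume (3) with $T=T_\varepsilon$. Then $(1-\varepsilon)v^i\le U^i(\mathbf s_{\mathbf v})\le v^i$ for all $i$, and $\mathbf s_{\mathbf v}$ is a $(2\varepsilon,\tilde{\mathfrak S})$-NE.*

To check that nothing has been lost, we weaken (7) to the form used by CSBDJ.

**Corollary 2.** *In the setting of Theorem 2, for $t\ge2$,*
$$\mathbb P(\tau\ge t)\le C_1t\exp\Big(-\frac{2t\varepsilon^2}{C_2\log^2t}\Big)+\mathbf 1\Big\{t\le\frac{10\log(1/\gamma)}{\varepsilon^2}\Big\},\qquad T_\varepsilon\le\frac{2\log(1/\gamma)}{\varepsilon^2}+\frac C{\varepsilon^3},$$
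*with $C_1=\sqrt{eN}$, $C_2=10K$ and $C=2\log N+3K+2$.*

The first bound is their Theorem 3 with two nonnegative terms removed. The second improves their Corollary 1, so our Corollary 1 contains their Corollary 2. CSBDJ call their constants universal. This must be understood for fixed $N$ and $K$, since dependence on both is unavoidable (Remark 1).

### 3.2 Arbitrary deviations via the same count

Inequality (5) holds for every $\pi$, whether or not $\pi$ generated the word. If $\pi$ is chosen to favor profitable actions, (5) bounds the total gain a player can collect before the alarm.

**Theorem 3.** *Use the alarm (4), let $\varepsilon\in(0,1]$, and assume*
$$1-\beta\le\frac{\varepsilon^2}{8\Lambda(\varepsilon^2/16)+2}.$$
*Then $(1-\gamma)v^i\le U^i(\mathbf s_{\mathbf v})\le v^i$ for all $i$, and $\mathbf s_{\mathbf v}$ is an $(\varepsilon+\gamma,\mathcal S)$-NE.*

An adaptive deviation may escape detection forever, but it cannot gain much by doing so.

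## 4 The Folk Theorem via Batch Testing

Split time into batches $\mathcal B_k=\{kL,\dots,(k+1)L-1\}$ for $k\ge0$. Put $k_t=\lfloor t/L\rfloor$ and $\theta=\beta^L$. A test $\phi^i_k\in\{0,1\}$ of player $i$ is computed from the actions in batch $k$. Let $\kappa$ be the first $k$ at which some $\phi^i_k=1$, and take $\tau=(\kappa+1)L$. The conditions of CSBDJ give the following, with $p,q\in(0,1)$.

**Condition 3.** For each $t$ there is a set $\mathsf H_t$ with $\mathbb P^{\mathbf s_{\mathbf v}}(h_t\in\mathsf H_t)\ge1-q$ such that $\mathbb P^{\mathbf s_{\mathbf v}}(\kappa=k\mid h_t)\le p$ for all $h_t\in\mathsf H_t$ and $k\ge k_t$.

**Condition 4.** Whenever $\phi^i_k=0$, we have $\sum_{\ell\in\mathcal B_k}\beta^\ell g^i(A^i_\ell)\le\Delta\sum_{\ell\in\mathcal B_k}\beta^\ell$.

**Theorem 4.** *Assume Conditions 3 and 4 with $\Delta\ge0$. Then (i) $\big(1-\frac{p\theta}{1-\theta}\big)v^i\le U^i(\mathbf s_{\mathbf v})\le v^i$ for all $i$, and (ii) $\mathbf s_{\mathbf v}$ is a $\big(1-\theta^2+\Delta+\frac p{1-\theta},\,q\big)$-HP-SPNE.*

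Theorem 4 of CSBDJ has the smaller lower bound $\big(\theta-\frac{p\theta}{1-\theta}\big)v^i$ and the larger error $\frac{1-\theta^2+\Delta}\theta+\frac p{1-\theta}$. It also assumes a patience condition, which we need only if the tolerance $\Delta$ is allowed to be negative (Remark 2). We do not revisit their tuning of a particular batch test.

## 5 Conclusion

The anytime Folk Theorem rests on two facts. A deviator's payoff is bounded by the gains collected before the alarm, and a record that passes the plug-in test cannot be much more likely under another mixed action than under the agreed one. The second fact holds path by path. This removes the need for estimation theory, and it also removes the restriction to stationary deviations.

## A Proof of the payoff bound

In the appendices we drop the index $i$ from $U,v,g,\bar u,\underline u$ once a player is fixed.

**Proof of Lemma 1.** Condition on $h_\ell$ and $A^i_\ell$. If $\ell<\tau$, the opponents draw from $w^{-i}$, and player $i$ expects $v+g(A^i_\ell)$ in round $\ell$. If $\ell\ge\tau$, they draw from $b^{-i}$, and player $i$ expects at most $\underline u$ because $\mathbf b$ is a Nash equilibrium. Sum with the weights $(1-\beta)\beta^{\ell-t}$. The rounds $\ell\ge\tau$ have total weight $\beta^{\tau-t}$, which gives (1).

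Under $\mathbf s_{\mathbf v}$, the expected stage payoff given $h_\ell$ is exactly $v$ for $\ell<\tau$ and $\underline u$ otherwise. This gives (2). ∎

## B Proofs for anytime testing

### B.1 The main theorem

**Proof of Theorem 1.** Condition 1 gives $\mathbb E^{\mathbf s_{\mathbf v}}[\beta^\tau]\le\gamma$. Since $0\le v-\underline u\le v$, (2) proves (i). In particular $U(\mathbf s_{\mathbf v})\ge v-\gamma$. It remains to show that each $s^i\in\mathfrak S^i$ earns at most $v+\varepsilon$.

If $s^i$ is close, then $\mathbb E[g(A^i_\ell)\mid h_\ell]\le\varepsilon$, because $g$ has mean zero under $w^i$ and ranges in an interval of length one. As $h_\ell$ determines whether $\ell<\tau$, (1) gives the claim.

Otherwise, insert $g\le\bar u-v$ in (1). Jensen's inequality, Condition 2 and (3) give
$$U(s^i,s_{\mathbf v}^{-i})\le\bar u-(\bar u-\underline u)\,\mathbb E[\beta^\tau]\le\bar u-(\bar u-\underline u)\beta^T\le v+\varepsilon.\qquad∎$$

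**Proof of Lemma 2.** Let the letter $a$ occur $n_a$ times in $x$. The numerators in $Q(x)$ multiply to $\prod_an_a!$. The denominators multiply to $K(K+1)\cdots(K+n-1)=n!\,B_n$. Hence $B_nQ(x)=1/m$, where $m=n!/\prod_an_a!$ is the number of distinct rearrangements of $x$. Each rearrangement has probability $\pi(x)$ under $\pi$, so $m\,\pi(x)\le1$. ∎

**Proof of Theorem 2.** *Type I error.* The law of $\tau$ depends only on play before the alarm, so we may suppose that everyone plays $\mathbf w$ forever. Let $W$ be the set of words at which $Q/w^i$ is at least $N/\gamma$ for the first time. No word of $W$ extends another, so $\sum_{x\in W}Q(x)\le1$. The probability that $E^i$ ever reaches $N/\gamma$ is therefore
$$\sum_{x\in W}w^i(x)\le\frac\gamma N\sum_{x\in W}Q(x)\le\frac\gamma N.$$
Summing over $i$ gives Condition 1.

*Tail.* The word $X^i_n$ is i.i.d. with marginal $\pi$. On $\{\tau>n\}$ it satisfies the premise of (5), and every such word has $\pi(x)\le\sqrt{NB_n/\gamma}\,\sqrt{\pi(x)w^i(x)}$. Summing the right side over all words of length $n$ gives
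$$\mathbb P(\tau>n)\le\sqrt{NB_n/\gamma}\;\rho^n,\qquad\rho=\sum_a\sqrt{\pi(a)w^i(a)}.$$
Put $d=\mathrm{TV}(\pi,w^i)\in[\varepsilon,1]$. By Cauchy–Schwarz,
$$\rho^2\le\sum_a\min\{\pi(a),w^i(a)\}\,\sum_a\max\{\pi(a),w^i(a)\}=(1-d)(1+d)\le1-\varepsilon^2.$$

*Mean.* Let $\Lambda=\Lambda(\varepsilon^2/2)$. The tail bound and (6) give $\mathbb P(\tau>n)\le e^{\Lambda/2-n\varepsilon^2/4}$. Hence
$$\mathbb E[\tau]=\sum_{n\ge0}\mathbb P(\tau>n)\le1+\int_0^\infty\min\{1,e^{\Lambda/2-y\varepsilon^2/4}\}\,dy=1+\frac{2\Lambda+4}{\varepsilon^2}\le T_\varepsilon.\qquad∎$$

### B.2 Comparison with the original bounds

**Proof of Corollary 2.** We may assume $t>10\log(1/\gamma)/\varepsilon^2$, so that $\gamma^{-1/2}\le e^{t\varepsilon^2/20}$. Since $B_{t-1}\le t^{K-1}$ and $\varepsilon\le1$, (7) gives
$$\mathbb P(\tau\ge t)\le\sqrt{eN}\;t^K\,e^{-9t\varepsilon^2/20}.$$
A probability is at most its $K$-th root, so $\mathbb P(\tau\ge t)\le\sqrt{eN}\,t\,e^{-9t\varepsilon^2/(20K)}$. Finally, $\log t\ge2/3$ gives $\frac9{20K}\ge\frac2{10K\log^2t}$.

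For the second bound, $\log(1+y^2)\le y$ for $y\ge0$ gives
$$2\Lambda(\varepsilon^2/2)+5\le2\log\frac N\gamma+\frac{3(K-1)}\varepsilon+5\le2\log\frac1\gamma+\frac C\varepsilon.\qquad∎$$

**Remark 1.** The constants in the bounds of CSBDJ cannot be independent of $N$ or of $K$. Take $\gamma=\varepsilon=1/2$, $K$ even, and every $w^j$ uniform. Let one player deviate to the uniform law on half of the actions.

- If $K=2$, then $E^j_n\le2^n$ for all $j$. Hence $\tau\ge\log_2N$, whereas absolute constants would give $\mathbb E[\tau]=O(1)$.
- If $N=2$, then both e-processes stay at most $1$ until some player repeats an action. A repeat within $n$ rounds has probability at most $2n^2/K$. Hence $\mathbb E[\tau]\ge\sqrt K/4$, whereas absolute constants would give $O(\log K)$.

### B.3 Arbitrary deviations

**Proof of Theorem 3.** The bounds on $U(\mathbf s_{\mathbf v})$ follow from Condition 1 and (2), as before. We show that any deviation earns at most $v+\varepsilon$.

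Put $\lambda=\varepsilon/4$ and $\Lambda=\Lambda(\lambda^2)$. Since $|g|\le1$ and $g$ has mean zero under $w^i$, the formula $\pi(a)=w^i(a)(1+\lambda g(a))$ defines a distribution. For $n<\tau$ we have $w^i(X^i_n)>0$, so (5) and (6) give
$$\prod_{t<n}\big(1+\lambda g(A^i_t)\big)\le e^{\Lambda+\lambda^2n}.$$
Take logarithms and use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. This yields
$$S_n:=\sum_{t<n}\big(g(A^i_t)-2\lambda\big)\le\Lambda/\lambda\qquad(n<\tau).$$
One more round adds at most $1$, so $S_{\min(n,\tau)}\le1+\Lambda/\lambda$ for all $n$. Since $\beta^t=(1-\beta)\sum_{n>t}\beta^{n-1}$,
$$\sum_{t<\tau}\beta^t\big(g(A^i_t)-2\lambda\big)=(1-\beta)\sum_{n\ge1}\beta^{n-1}S_{\min(n,\tau)}\le1+\Lambda/\lambda.$$
This holds on every path. By (1) and the assumption on $\beta$,
$$U(s^i,s_{\mathbf v}^{-i})\le v+\frac\varepsilon2+(1-\beta)\,\frac{1+4\Lambda}\varepsilon\le v+\varepsilon.\qquad∎$$

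## C Proof for batch testing

**Proof of Theorem 4.** Fix $h_t\in\mathsf H_t$. If $\tau\le t$, the opponents play $b^{-i}$ forever and no deviation gains. Otherwise $\kappa\ge k_t$, and Condition 3 gives
$$\mathbb E^{\mathbf s_{\mathbf v}}[\beta^{\tau-t}\mid h_t]\le p\sum_{k\ge k_t}\beta^{(k+1)L-t}=\frac{p\,\beta^{(k_t+1)L-t}}{1-\theta}.$$
Since $q<1$, the set $\mathsf H_0$ contains the empty history, so (2) at $t=0$ proves (i). For general $t$, (2) gives $U(\mathbf s_{\mathbf v};h_t)\ge v-p/(1-\theta)$.

Now apply (1) to any deviation. Apart from at most $2L$ rounds in batches $k_t$ and $\kappa$, the rounds $t\le\ell<\tau$ form whole batches that passed the test. By Condition 4, these batches contribute at most $\Delta$. The remaining rounds have $g\le1$ and total weight at most $1-\beta^{2L}$. So the deviation earns at most $v+\Delta+1-\theta^2$, which proves (ii). ∎

**Remark 2.** CSBDJ do not specify the sign of $\Delta$. Their statement also holds for $\Delta<0$, and only the last paragraph above changes. Put $c=v+\Delta<1$. Their patience condition says that $(1-\theta)\bar u+\theta\underline u\le c$, so in particular $0\le\underline u\le c$.

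Measure stage payoffs by their conditional means, as in the proof of Lemma 1. The discounted average is at most $c$ over a passed batch, over the punishment phase, and over a whole rejected batch together with the punishment after it. Only the current batch is left, so a deviator earns at most $1-\theta+\theta c$. Their error bound follows because
$$v+\frac{1-\theta^2+\Delta}\theta-(1-\theta+\theta c)=(1-\theta)\Big(c+\frac{1+\Delta}\theta\Big)\ge0.$$
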